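# The Sign of the Lyapunov Exponent of a Pair of Invertible Matrices Is Impossible To Decide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of two invertible rational matrices in which the factors are chosen independently with probability 1/2. We show that no algorithm decides whether the largest Lyapunov exponent is negative, whether it is zero, or whether it is positive, even when the size of the matrices is a fixed (large) constant. Almost sure exponential stability is thus undecidable for systems in which no product can vanish. The proof constructs pairs whose exponent is exactly equal to a lacunary series with prescribed coefficients.

## 1. Introduction

Let $\Sigma=\{A_0,A_1\}$ be a pair of real square matrices and let $b_1,b_2,\dots$ be independent fair bits. The *largest Lyapunov exponent* and the *Lyapunov spectral radius* of $\Sigma$ are

$$\lambda(\Sigma)=\lim_{m\to\infty}\frac1m\,E\log\|A_{b_1}\cdots A_{b_m}\|,\qquad \rho_P(\Sigma)=e^{\lambda(\Sigma)}.$$

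Here $P$ stands for the uniform distribution, which we use throughout. By a theorem of Furstenberg and Kesten [FK1], the same limit is reached almost surely without the expectation. Their theorem holds for any independent, identically distributed factors $G$ with $E\log^+\|G\|<\infty$. The inequality $\rho_P<1$ therefore expresses the almost sure exponential stability of the associated randomly switched system.

Kingman [K2] singled out the calculation of such limits as the foremost open problem of subadditive ergodic theory. Tsitsiklis and Blondel [TB] proved that $\rho_P$ cannot be approximated by an algorithm, and deduced that "$\rho_P<1$" is undecidable. Their reduction is from the mortality problem [P1], in which one asks whether some product is zero. It exploits the jump of the exponent that a zero product causes, and so it needs singular matrices.

Most of the theory of random products concerns invertible matrices, as do applications such as transfer matrices and sampled differential equations. For these matrices there is no jump: Avila, Eskin, and Viana [AEV] have shown that $\lambda$ depends continuously on the entries. Under positivity assumptions the exponent is even analytic [R], and good approximation methods are available [P2], [JM], [PJ]. This leaves open the possibility that stability becomes decidable once singular matrices are excluded. Undecidable threshold problems are known for some other quantities that can be approximated, such as the joint spectral radius [BT] and the total variation distance between hidden Markov models [K1]. Those quantities involve a maximum or an absolute value, which can isolate one exceptional word. The Lyapunov exponent averages over all words, and we know of no earlier undecidability result for it in the case of finitely many invertible matrices.

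The difficulty is that a reduction has to place $\lambda$ exactly at zero, whereas exact values of $\lambda$ are known only in very special situations. Our first result (Theorem 1) supplies such values. From a Turing machine that outputs $a_j\in\{-1,0,1\}$ at its $j$th step, we compute an integer $K\ge2$ and a pair of invertible rational matrices of fixed size with

$$\lambda(\Sigma)=c\sum_{j\ge1}a_jK^{-2j^2},$$

where $c$ is a fixed positive rational number. Our second result (Theorem 2) follows at once: "$\rho_P<1$," "$\rho_P=1$," and "$\rho_P>1$" are all undecidable for pairs of invertible rational matrices of that size. As corollaries, simplicity of the largest exponent is undecidable for invertible pairs, and every rational number is the exponent of an invertible rational pair of some size.

The idea of the proof is to let the system cancel the unwanted part of its own exponent. In Section 2 we associate with an automaton a pair of matrices that depends on a small parameter $x$. Up to a constant factor, the exponent is $xs/2$ plus terms of higher degree in $x$, where $s$ is a signed and weighted count of the correct computations of the automaton. Incorrect computations also contribute, but long ones do so only at a degree that grows linearly with their length. In Section 3 we use this delay to design an automaton whose correct computations enumerate all the higher terms with the opposite sign.

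Several ingredients are classical. The encoding of words in triangular matrices goes back to Paterson [P1]. The description of queue computations by equalities of words is found in Brandenburg [B]. Expansions of the exponent in the presence of an invariant cone originate in [R]. Giving a machine its own description is the device behind Kleene's recursion theorem, and the use of a large scale factor to absorb the cost of self-simulation is familiar from [G] and [DRS].

## 2. Encoding an Automaton in a Lyapunov Exponent

In this section we construct invertible pairs whose exponent is given by an explicit series.

An *automaton* is a finite directed graph, with parallel edges allowed, that has a start vertex and two further vertices labeled $+1$ and $-1$. No edge leaves these two terminal vertices. Every edge carries $2r+1$ binary words, possibly empty, of length at most $\ell$, where $r,\ell\ge1$.

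By a *path* we always mean a path $\pi$ from the start to a terminal vertex. We write $T(\pi)$ for its number of edges, $\sigma(\pi)$ for the label of its last vertex, and $\pi_i$ for the concatenation of the $i$th words on its edges. We put $W(\pi)=|\pi_1|+|\pi_3|+\dots+|\pi_{2r-1}|$, and define $W$ for a single edge in the same way. We require the following.

* For every path and every $i\le r$, neither of $\pi_{2i-1},\pi_{2i}$ is a proper prefix of the other.
* The automaton comes with a number $\eta$, a power of $1/2$, such that the sum of $\eta2^{W}$ over the edges leaving any vertex is at most $1/2$.

Let $e=e_0\cdots e_{n-1}$ be a binary word, the *input*, and put $e_m=0$ for $m\ge n$. A path is *consistent* if $\pi_{2i-1}=\pi_{2i}$ for all $i\le r$ and $\pi_{2r+1}$ is a prefix of $e_0e_1e_2\cdots$. Define

$$\theta=2^{-4r-4},\qquad y=\eta\,\theta^{2\ell},\qquad s=\sum_{\pi\ \text{consistent}}\sigma(\pi)\,y^{T(\pi)}.\tag{1}$$

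The series converges absolutely, because there are at most $(2\eta)^{-T}$ paths with $T$ edges.

**A random experiment.** Put $d=2r+3$ and draw independent words $w_0,\dots,w_{d-1}$. Each has length $m\ge0$ with probability $2^{-m-1}$ and has independent uniform letters, numbered from $0$. The letters of $w_0,\dots,w_{2r+1}$ are bits, and those of $w_{d-1}$ belong to $\{0,1\}^r$. For $i\le r$, let $u_{2i-1}=u_{2i}$ be the word formed by the $i$th coordinates of the letters of $w_{d-1}$. Let $u_{2r+1}=e_0e_1e_2\cdots$.

Independently, walk in the automaton from its start vertex. Each available edge is taken with probability $\eta2^W$, and with the remaining probability the walk is abandoned. Say that a path $\pi$ is *confirmed* if

$$|w_0|=2\ell\,T(\pi)\quad\text{and}\quad \pi_i\text{ is a prefix of }w_i\text{ for }1\le i\le 2r+1.$$

If the walk completes a confirmed path $\pi$, put $\varepsilon=\sigma(\pi)$. Otherwise let $\varepsilon$ be an independent fair sign.

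*Column* $m$ of the experiment records, for each $j$, either the $m$th letter of $w_j$, or that $w_j$ *stops* there ($|w_j|=m$), or that it has stopped earlier. A column is *silent* if all $d$ words have a letter in it and the letters of $w_i$ and $u_i$ at that position agree for $1\le i\le 2r+1$. Given that all earlier columns are silent, a column is silent with probability $2^{-d}2^{-(2r+1)}=\theta$. Let $\mu$ be the index of the first column that is not silent.

A *segment* $S=(k;\gamma_0,\dots,\gamma_q)$ is an event of positive probability of the form

$$\min(\mu,n)=k,\quad\text{and columns }\mu,\dots,\mu+q\text{ are }\gamma_0,\dots,\gamma_q .$$

Let $p(S)$ be the probability that columns $0,\dots,q$ are $\gamma_0,\dots,\gamma_q$. It is a product of $q+1$ powers of $1/2$, one determined by each column.

Suppose that $w_0$ stops in the column $\gamma_t$ of $S$. For a path $\pi$ put $m=2\ell T(\pi)-t$. If $m<0$ or $\min(m,n)\neq k$, let $\kappa(\pi,S)=0$. Otherwise consider all possible sequences of $m$ initial silent columns, each followed by $\gamma_0,\dots,\gamma_t$. Let $\kappa(\pi,S)$ be the fraction of them in which every $\pi_i$ is a prefix of $w_i$. Later columns are irrelevant, since $|\pi_i|\le\ell T(\pi)\le m+t$.

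We write $E[\varepsilon;S]$ for the expectation of $\varepsilon$ times the indicator of $S$.

**Lemma 1.**

(a) *The probability of $S$ is $p(S)\theta^k$ if $k<n$, and $p(S)\theta^n/(1-\theta)$ if $k=n$.*

(b) *Suppose that $w_0$ stops in the column $\gamma_t$ of $S$. Put $\chi=1$ if $k=n$ and $\chi=0$ otherwise. Then*

$$E[\varepsilon;S]=p(S)\,\theta^{-t}\Big(\chi s+\sum_{T(\pi)\le t+n}\sigma(\pi)y^{T(\pi)}\big(2^{W(\pi)}\kappa(\pi,S)-\chi\,\mathbf 1_{\pi\ \mathrm{consistent}}\big)\Big).\tag{2}$$

(c) $E[\varepsilon;\,|w_0|=\mu]=s/2$.

**Proof.** Let $\min(m,n)=k$. The event $S\cap\{\mu=m\}$ has probability $\theta^mp(S)$. Given this event, the first $m$ columns are uniformly distributed among the silent sequences. Summing over $m$ gives (a).

We next make an observation. In silent columns, $w_{2i-1}$ and $w_{2i}$ share their letters, these shared letters are independent fair bits, and $w_{2r+1}$ follows $e$. Suppose that the first $m\ge\ell T(\pi)$ columns are silent. By the prefix requirement on automata, the probability that every $\pi_i$ is a prefix of $w_i$ is then $2^{-W(\pi)}$ if $\pi$ is consistent, and $0$ otherwise.

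The walk completes $\pi$ with probability $\eta^{T(\pi)}2^{W(\pi)}$. On $S$, confirmation of $\pi$ forces $\mu=2\ell T(\pi)-t$. Hence

$$E[\varepsilon;S]=p(S)\,\theta^{-t}\sum_\pi\sigma(\pi)\,y^{T(\pi)}\,2^{W(\pi)}\kappa(\pi,S).$$

If $T(\pi)>t+n$, then $2\ell T(\pi)-t\ge\ell T(\pi)+n$, and the observation gives $2^{W(\pi)}\kappa(\pi,S)=\chi\mathbf 1_{\pi\ \mathrm{consistent}}$. This proves (b).

For (c), the probability that the first $2\ell T$ columns are silent and that $w_0$ stops in the next one is $\theta^{2\ell T}/2$. By the observation, a consistent path contributes $\sigma(\pi)y^{T(\pi)}/2$ and the other paths contribute nothing. ∎

**The matrices.** Rows and columns of $d\times d$ matrices are numbered from $0$, and $E_{ij}$ denotes a matrix unit. Let $0<x\le1/8$ be rational, and put $h=2d^2$ and $X=x^h$. For a binary word $w=b_0b_1\cdots$ write $[w]=\sum_m b_mX^m$. Let $\mathbf 1$ be the row vector of ones, and define

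$$B=D_1\Big(\sum_{j=0}^{d-1}X^{|w_j|}E_{jj}+\sum_{i=1}^{2r+1}\big([u_i]-[w_i]\big)E_{i,d-1}\Big)D_2,\tag{3}$$

$$G=B\,(I+\varepsilon xE_{00})\,(\mathbf 1^{\mathsf T}\mathbf 1+x^2I),\tag{4}$$

where $D_1=\operatorname{diag}(x^{2di})_{i}$ and $D_2=\operatorname{diag}(x^{2j})_{j}$. These matrices are invertible.

View $B$ as a polynomial in $x$. Its $(i,j)$ entry involves only the exponents $hm+2(di+j)$. The corresponding coefficient is $0$ or $\pm1$, and is determined by column $m$ of the experiment and the bit $e_m$. Thus all exponents are even, and no exponent occurs in two entries. The coefficients all vanish for $m<\mu$, and do not all vanish for $m=\mu$. The lowest exponent in $B$ is therefore $v=h\mu+\nu$, where $\nu$ is even and $0\le\nu<h$. Write

$$B(I+\varepsilon xE_{00})=\pm x^vN,\qquad N=\sum_{m\ge0}N_mx^m,\qquad\tilde N=N-N_0,$$

with the sign chosen so that the nonzero entry of $N_0$ is $1$. Put $k=\min(\mu,n)$ and $t=|w_0|-\mu$, and let $\gamma_q$ be column $\mu+q$. Since $e_{\mu+q}=e_{k+q}$, we have the following facts.

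**(N1)** Each $N_m$ has at most one nonzero entry, and that entry is $\pm1$.

**(N2)** The sign and $\nu$ are determined by $\gamma_0$ and $e_k$. For even $m$, the matrix $N_m$ is determined by the sign, the residue of $\nu+m$ modulo $h$, the column $\gamma_q$, and the bit $e_{k+q}$, where $q=\lfloor(\nu+m)/h\rfloor$.

**(N3)** For odd $m$ we have $N_m=\varepsilon N_{m-1}E_{00}$. This is nonzero exactly when $\nu+m-1=ht$, and then $t\le m$. In particular, $N_1=\varepsilon E_{00}$ if $t=0$, and $N_1=0$ otherwise.

**The series.** For a row vector $\xi\in[-1,1]^d$ put

$$\delta=\sum_{i,j}\big(\tilde N_{ij}+x\xi_iN_{ij}\big),\qquad \xi'_j=\sum_{a\ge0}(-\delta)^a\sum_i x(1+x\xi_i)N_{ij}.\tag{5}$$

Then $(\mathbf 1+x\xi)N\mathbf 1^{\mathsf T}=1+\delta$, and (4) gives

$$(\mathbf 1+x\xi)\,G=\pm x^v(1+\delta)(\mathbf 1+x\xi').\tag{6}$$

For a word $J=j_1\cdots j_q$ of indices, write $\xi_J=\xi_{j_1}\cdots\xi_{j_q}$. Consider $\log(1+\delta)=\sum_{a\ge1}(-1)^{a-1}\delta^a/a$, and the products $\xi'_J$ with $J$ nonempty. Expand them using (5), and then replace each $N_{ij}$ by $\sum_{m\ge0}(N_m)_{ij}x^m$ and each $\tilde N_{ij}$ by $\sum_{m\ge1}(N_m)_{ij}x^m$. We distribute all products and do not collect like summands.

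Each summand has the form $\tau\,\xi_{J(\tau)}$. Here $\tau$, which we call a *term*, is the product of a coefficient $\pm1$ or $\pm1/a$, a power $x^{\deg\tau}$, and finitely many entries $(N_m)_{ij}$. Inspection of (5) shows the following.

**(D)** The degree of a term is at least $1$. It is also at least each of the following: the number of entries $(N_m)_{ij}$ in the term, the sum of their indices $m$, the length of $J(\tau)$, and the denominator $a$. A term of $\xi'_J$ has degree at least $|J|$.

By (N1), the absolute values of the terms of $\delta$ have sum at most $2x/(1-x)\le2/7$. For $\xi'_j$ the corresponding bound is $x(1+x)/(1-3x)<1/2$. Hence all the expansions converge, $\xi'$ lies in $[-1,1]^d$, and

$$\sum_\tau|\tau|\le\tfrac12\tag{7}$$

for the terms of $\log(1+\delta)$, and for those of each $\xi'_J$ with $J$ nonempty.

A *chain* is a finite sequence of terms $\tau_1,\dots,\tau_q$ such that $\tau_1$ is a term of $\log(1+\delta)$, each $\tau_{i+1}$ is a term of $\xi'_{J(\tau_i)}$, and $J(\tau_i)$ is empty exactly when $i=q$. Its degree is $\sum_i\deg\tau_i$. Define

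$$\Phi(e,x)=\sum_{\text{chains}}E[\tau_1]\cdots E[\tau_q].$$

By (7), this series converges absolutely. A chain of degree $1$ consists of a single term $x(N_1)_{ij}$. By (N3) and Lemma 1(c), these chains contribute $xs/2$. Thus

$$\Phi(e,x)=\frac{xs}{2}+\sum_{\text{chains of degree}\,\ge2}E[\tau_1]\cdots E[\tau_q].\tag{8}$$

**Proposition.** *For every automaton there are an integer $n_0$ and a rational number $c>0$ with the following property. From an input $e$ and a rational $x\in(0,1/8]$ one can compute a pair $\Sigma$ of invertible $n_0\times n_0$ rational matrices such that $\lambda(\Sigma)=c\,\Phi(e,x)$.*

**Proof.** We first find the exponent of independent copies $G_1,G_2,\dots$ of $G$. By (6), the vector $(\mathbf 1+x\xi)G_1\cdots G_m$ has no zero coordinate for any $\xi\in[-1,1]^d$. Each coordinate is an affine function of $\xi$, so

$$x\sum_i|(G_1\cdots G_m)_{ij}|\le|(\mathbf 1G_1\cdots G_m)_j|\quad\text{for all }j.$$

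Iterating (6) from $\xi=0$, we obtain

$$\log\|G_1\cdots G_m\|=\sum_{i=1}^m\big(v_i\log x+\log(1+\delta_i)\big)+O(1),$$

with an error bounded in terms of $x$ and $d$. The vector $\xi$ entering step $i$ is independent of the $i$th experiment. Expanding $E\log(1+\delta_i)$ backward through the preceding steps therefore gives the sum over chains of at most $i$ terms, with a remainder of at most $2^{-i}$ by (7). Consequently,

$$\lim_{m\to\infty}\frac1mE\log\|G_1\cdots G_m\|=\alpha\log x+\Phi(e,x),\qquad\alpha=E[v].\tag{9}$$

The number $\alpha$ does not depend on $e$. Indeed, $e$ and $w_{2r+1}$ enter only row $2r+1$ of $B$. The lowest exponent in that row is determined by the first disagreement between $w_{2r+1}$ and $e_0e_1\cdots$, if there is one. Otherwise it is the exponent of the diagonal entry. Its law is thus the same for all $e$. Taking $e=0$, we see that $\alpha=h\theta/(1-\theta)+E[\nu]$ is rational.

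We next generate $G$ by a procedure with finite memory, which emits factors from left to right.

1. Emit $D_1$. Draw $w_{d-1}$ with its last letter first; reversal does not change its law. For each letter $b\in\{0,1\}^r$, emit
$$I+(X-1)E_{d-1,d-1}+\sum_{i\le r}b_i(E_{2i-1,d-1}+E_{2i,d-1}).$$
Then emit $I+[e]E_{2r+1,d-1}$.

2. Perform the walk in the automaton. For each edge taken, draw the next $2\ell$ letters of $w_0$ and as many further letters of each $w_i$ as there are in the $i$th word of the edge, as far as these words have not stopped. Remember which words have stopped and whether confirmation has already failed. When the walk ends, draw the rest of each word, noting whether $w_0$ has any letter left. Throughout this step, emit $I+(X-1)E_{00}$ for each letter of $w_0$, and $I+(X-1)E_{ii}-bE_{i,d-1}$ for each letter $b$ of $w_i$, $1\le i\le2r+1$.

3. Determine $\varepsilon$, emit $D_2(I+\varepsilon xE_{00})(\mathbf 1^{\mathsf T}\mathbf 1+x^2I)$, and return to the initial state.

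In step 2, factors that belong to different words commute. Multiplying out gives (3) and (4). All emitted matrices are invertible and all probabilities are dyadic.

The procedure is therefore a random walk on a finite, strongly connected graph in which every state has two equally likely outgoing edges. Each edge carries an invertible matrix, which is the identity if nothing is emitted. The graph does not depend on $e$ or $x$. Its stationary distribution is rational, and so is the mean return time $\beta$ to the initial state.

The products between successive returns are independent copies of $G$. Since the factors are invertible, the incomplete pieces at the two ends of a walk of $m$ steps change the logarithm of the norm by $o(m)$ almost surely. By (9), [FK1], and the law of large numbers, the product along the walk has almost sure growth rate $(\alpha\log x+\Phi)/\beta$, from any starting state.

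It remains to replace the graph by a pair of matrices. Choose positive integers $m_i$ proportional to the stationary probabilities. Make $m_i$ copies of state $i$, each with its own copies of the two outgoing edges. By stationarity, exactly $2m_j$ copied edges point to state $j$. Direct two of them to each copy of $j$. Every vertex now has two incoming and two outgoing edges. A 2-regular bipartite multigraph is a union of two perfect matchings, so the edges split into two permutations $\phi_0,\phi_1$ of the vertices.

Let $A_b$ be the block matrix whose $(i,\phi_b(i))$ block is the matrix on the corresponding edge, and whose other blocks are zero. Both $A_0$ and $A_1$ are invertible. Every block row of $A_{b_1}\cdots A_{b_m}$ has one nonzero block, and this block is the product along a random walk in the original graph. There are finitely many block rows, so bounded convergence gives

$$\lambda(\{A_0,A_1\})=(\alpha\log x+\Phi)/\beta .$$

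Finally, fix a positive integer $D$ for which $D\alpha/\beta$ is an integer. Let $\Sigma$ consist of the two scaled Kronecker powers $x^{-D\alpha/\beta}A_b^{\otimes D}$. Then $\lambda(\Sigma)=(D/\beta)\,\Phi(e,x)$, and neither $D/\beta$ nor the size of the matrices depends on $e$ or $x$. ∎

## 3. Realizability of Prescribed Lyapunov Exponents

In this section we choose the automaton so that the series (8) can be summed exactly. We need a model of computation that automata simulate with only a constant loss of speed.

A *sweeping machine* has a nondeterministic finite control, a one-way binary input, and finitely many tapes, which are initially empty. A tape holds a word and is used in *passes*. During a pass the machine reads the present word from left to right and writes, also from left to right, the word that will replace it. The pass ends when the machine reads the mark $\#$ that follows the present word. Reading and writing proceed at independent speeds, and passes on different tapes may be interleaved freely.

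Certain transitions are designated as *ticks*. A computation may abort or continue forever. We reserve the word *run* for a computation that halts, with all tapes empty and no pass in progress, and announces a sign $\pm1$.

Such a machine can copy, filter, erase, or compare lists in linear time. It can simulate $j$ steps of a Turing machine in $O(j^2)$ steps. In particular, while scanning a list it can use scratch tapes to apply a polynomial-time operation to each record, at a cost that does not depend on the length of the list.

**Lemma 2.** *For every sweeping machine $U$ and every positive integer $C$ there is an automaton with the following property. For all $e$ and $j\ge1$, its consistent paths with $j$ edges are in sign-preserving bijection with the runs of $U$ on $e_0e_1\cdots$ that have $j$ ticks and at most $Cj$ steps.*

**Proof.** The automaton stores the state of $U$ and guesses the symbols that $U$ reads. Each edge represents a sequence of $C$ transitions. It represents fewer if $U$ halts during the edge, and none if $U$ has already halted. An edge at whose end $U$ has halted also has a version leading to the terminal vertex of the appropriate sign. The word $\pi_{2r+1}$ lists the input bits read.

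For the $i$th tape, $\pi_{2i-1}$ lists the symbols written, with a mark $\#$ at the beginning and another at the end of each pass. The word $\pi_{2i}$ lists the symbols read, marks included, with one additional $\#$ at the end. These lists are equal exactly when the first pass reads the empty word, every later pass reads what the preceding one wrote, and the tape ends empty.

We use one more pair of words as a clock. The first receives one token for each edge, and the second one token for each tick. They are equal exactly when the numbers of edges and ticks agree.

The last edge appends a special end symbol to each of the $2r$ paired words. Encoding their symbols by binary words of a common length then ensures the prefix requirement. A run and a sufficiently large number of edges determine exactly one path, which gives the bijection. Any sufficiently small power of $1/2$ serves as $\eta$. ∎

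We are now ready for the main construction. In the statement, each transition of the Turing machine carries an output in $\{-1,0,1\}$, and $a_j=0$ if the machine has halted before step $j$.

**Theorem 1.** *There are an integer $n_0$ and a rational number $c>0$ with the following property. From a Turing machine that, started on a blank tape, outputs $a_j\in\{-1,0,1\}$ at its $j$th step, one can compute an integer $K\ge2$ and a pair $\Sigma$ of invertible $n_0\times n_0$ rational matrices such that*

$$\lambda(\Sigma)=c\sum_{j\ge1}a_jK^{-2j^2}.$$

**Proof.** We describe one sweeping machine $U$. Its input $e$, of length $n$, is a self-delimiting encoding of three things: an arbitrary automaton (with $r$, $\ell$, and $\log_2(1/\eta)$ written in unary), a Turing machine, and some padding. The notation of Section 2 refers to this automaton and this same word $e$. Put

$$M=2^n,\qquad x=y^M,\qquad f=\sum_{j\ge1}a_jx^{2j^2}.$$

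Note that $1/y$ is an integer and $x\le1/8$. The *weight* of a run, or of a part of a run, is its sign times $y^{\text{number of ticks}}$. All operations below are deterministic unless a choice is mentioned.

The machine begins by copying $e$. It then prepares a tape with $M$ cells by $n$ doublings, in $O(M)$ steps.

*Step 1. Multiplication.* To *multiply by* a number means to execute a subroutine whose possible executions have weights that sum absolutely to that number.

To multiply by $x$, make one pass over the tape with $M$ cells, ticking at each cell. To multiply by $-1$, change the sign stored in the control. To multiply by an integer $a\ge0$ written in binary, choose a binary word of the same length and abort unless it represents a number smaller than $a$. This takes one pass.

To multiply by $1/b$, let $L$ be the number of binary digits of $b$, and compute $y^{-L}=ab+a'$ with $0\le a'<b$. Then

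$$\frac1b=a\,y^L\sum_{i\ge0}(a'y^L)^i.$$

The machine multiplies by $a$, ticks $L$ times, and then multiplies by $a'y^L$ as many times as it chooses. Each multiplication by $a'y^L$ is a single pass over $a'$, written with $L$ digits, with one tick per digit.

Call the passes that contain ticks *paid*. Together with their loop control, they use a bounded number of steps per tick, and the bound does not depend on $e$. Multiplication by a rational number takes a number of unpaid steps that is polynomial in $n$ and in its bit size. In particular, if $b$ is given in unary, we can convert it to binary by repeated halving and multiply by $1/b$ in $b\cdot\operatorname{poly}(n)$ unpaid steps.

We also need to multiply by $s$. To do so, $U$ merely writes a token on a special tape. We call this a *deferred call*. Its treatment is explained in Step 3.

*Step 2. One term.* We describe a routine that chooses a term $\tau$ of $\log(1+\delta)$, or of $\xi'_J$ for a given word $J$. It writes $J(\tau)$ on a tape and multiplies by $E[\tau]$, provided that a deferred call is counted as a factor $s$.

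First the routine chooses a summand of the expansion given by (5), leaving $N_{ij}$ and $\tilde N_{ij}$ as symbols. It multiplies by the coefficient and by the explicit factors $x$. It writes down $J(\tau)$ and the list of the symbols $N_{ij}$ and $\tilde N_{ij}$ that occur, with repetitions.

Next it chooses $k\in\{0,\dots,n\}$ and a column $\gamma_0$ such that $(k;\gamma_0)$ is a segment. It then works in rounds $m=0,1,2,\dots$ until the list is empty. In round $m$ it computes $N_m$ from (N2) and (N3), keeping $\varepsilon$ as a symbol. Whenever this requires a new column, it chooses one that can follow the preceding column. Each chosen column is recorded on a tape, and the routine multiplies by the factor of $p(S)$ belonging to it.

The round continues with one pass over the list. For each symbol, the routine chooses one of two actions.

* Keep the symbol and multiply by $x$.
* Delete the symbol and multiply by $(N_m)_{ij}$. A factor $\varepsilon$ is only recorded in a parity bit. This action is forbidden for $\tilde N_{ij}$ in round $0$.

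When the list is empty, a term $\tau$ and a segment $S$ have been chosen. If $\varepsilon$ has occurred an even number of times, the routine multiplies by $\theta^k$ or by $\theta^n/(1-\theta)$, as in Lemma 1(a). Otherwise (N3) shows that $S$ contains the column $\gamma_t$ in which $w_0$ stops, and that $t\le\deg\tau$. The routine then multiplies by $\theta^{-t}$, one factor at a time, and by the expression in large parentheses in (2). For the latter it chooses among three branches.

1. Abort if $\chi=0$, and otherwise make a deferred call.
2. Choose a path $\pi$ with at most $t+n$ edges, and multiply edge by edge by $\sigma(\pi)y^{T(\pi)}2^{W(\pi)}$. Put $m=2\ell T(\pi)-t$, and abort unless $m\ge0$ and $\min(m,n)=k$. Choose $m$ initial silent columns, multiplying by $2^{-r-1}$ for each, as there are $2^{r+1}$ possibilities at each position. Append the recorded columns, and abort unless every $\pi_i$ is a prefix of $w_i$.
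3. Choose a path $\pi$ with at most $t+n$ edges, and multiply by $-\sigma(\pi)y^{T(\pi)}$. Abort unless $\chi=1$ and $\pi$ is consistent.

For a fixed term $\tau$, the segments at which the rounds end partition the probability space. On each of them $\tau$ is a constant times a power of $\varepsilon$. By Lemma 1, the executions that choose $\tau$ have total weight $E[\tau]$.

We count the unpaid steps. Symbols, columns, edges, and the rational constants other than $1/a$ all have size polynomial in $n$. A symbol deleted in round $m$ is scanned $m+1$ times, so by (D) at most $2\deg\tau$ symbols are scanned in all the rounds together. The rounds need only the residue of $\nu+m$ modulo $h$, the current column, and a position in $e$ capped at $n$. The tests in branches 2 and 3 take $O(r)$ passes over lists of $O(\ell(t+n))$ records, and $t\le\deg\tau$. Together with (D) and Step 1, this shows that the routine takes at most

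$$\operatorname{poly}(n)\cdot\deg\tau$$

unpaid steps, including the erasure of its lists.

*Step 3. The whole machine.* The *body* of $U$ chooses one of two tasks.

(A) Choose $j\ge1$, simulate $j$ steps of the Turing machine, and multiply by $2a_jx^{2j^2-1}$.

(B) Multiply by $-2$ and generate a chain by repeated use of Step 2. Omit the first multiplication by $x$, and abort if there is no second one.

The machine executes the body once. It then makes passes over the tape of deferred calls. For each token read it executes the body once more, and the tokens produced meanwhile form the next word on that tape. When no token is left, it erases its tapes and halts.

Thus the runs of $U$ correspond bijectively to finite ordered trees of executions of the body, in which each execution has one child for each of its deferred calls. The weight of a run is the product of the weights of these executions.

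*Step 4. Running time.* Task (A) takes $\operatorname{poly}(n)\cdot j^2$ unpaid steps and multiplies by $x$ exactly $2j^2-1$ times. Task (B), for a chain of degree $g\ge2$, takes $\operatorname{poly}(n)\cdot g$ unpaid steps and multiplies by $x$ exactly $g-1\ge g/2$ times.

Consider a run with $j$ ticks and $q$ multiplications by $x$. Then $q\ge1$ and $j\ge Mq$. The number of steps is at most

$$C_0\,j+C_0M+Q(n)\,q,$$

where the integer $C_0$ and the polynomial $Q$ depend only on $U$. The first summand covers the paid passes, and the second covers the creation and erasure of the tape with $M$ cells. Put $C=2C_0+1$, and fix $n_1$ such that $Q(n)\le2^n$ for all $n\ge n_1$. On every input of the specified form with $n\ge n_1$, each run has at most $Cj$ steps.

*Step 5. Self-application.* The machine $U$ and the constant $C$ are now fixed. Let $\mathcal A$ be the automaton that Lemma 2 associates with them, and let $n_0$ and $c$ be the constants that the Proposition associates with $\mathcal A$.

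Given a Turing machine, let $e$ encode $\mathcal A$ and that machine, padded so that $n\ge n_1$. By Step 4 and Lemma 2, all runs of $U$ on $e$ correspond to consistent paths of $\mathcal A$, and conversely. A run and its path have the same weight in (1). Hence the weights of the runs are absolutely summable, and their sum is $s$.

Group the runs according to the execution at the root of the tree. The subtrees attached to each deferred call sum to $s$, so it was correct to count a call as a factor $s$. Next group the root executions according to the integer chosen in (A) or the chain chosen in (B). Absolute convergence justifies both groupings. By Step 2 and (8),

$$s=\frac{2f}{x}-\frac2x\sum_{\text{chains of degree}\,\ge2}E[\tau_1]\cdots E[\tau_q]=\frac{2f}{x}-\frac2x\Big(\Phi(e,x)-\frac{xs}{2}\Big).$$

The number $s$ cancels, leaving $\Phi(e,x)=f$. The Proposition now gives the theorem, with $K=1/x$. ∎

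**Remarks.** 1. The pair $\Sigma$ depends on the Turing machine only through the two rational numbers $x$ and $[e]$. Its entries are fixed polynomials in $x$, $1/x$, and $[e]$.

2. Particular choices of the machine give exponents of a prescribed arithmetic nature.

**Corollary 1.** *There are pairs of invertible $n_0\times n_0$ rational matrices for which $\lambda$ is a Liouville number, and others for which $\rho_P$ is transcendental. If the size is not restricted, every rational number is the exponent of a pair of invertible rational matrices.*

**Proof.** Take a machine that outputs only $0$ and $1$, outputs $1$ infinitely often, and waits at least $i!$ steps before doing so for the $i$th time. The ratios of consecutive output times are unbounded, so the series in Theorem 1 is a Liouville number.

If instead $a_1=\pm1$ and all other outputs vanish, then $\lambda$ is a nonzero rational number of the chosen sign. By Hermite's theorem, $\rho_P$ is transcendental. Taking $m$th Kronecker powers multiplies $\lambda$ by $m$. Replacing $A_b$ by the cyclic block matrix with the $m$ blocks $A_b,I,\dots,I$ divides $\lambda$ by $m$. This gives every nonzero rational number, and zero is obtained from a machine whose outputs all vanish. ∎

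## 4. Decidability of Almost Sure Stability

We can now answer the question raised in the Introduction.

**Theorem 2.** *There is an integer $n_0$ such that each of the problems "$\rho_P(\Sigma)<1$," "$\rho_P(\Sigma)=1$," and "$\rho_P(\Sigma)>1$" is undecidable for pairs $\Sigma$ of invertible $n_0\times n_0$ rational matrices, chosen independently with probability $1/2$.*

**Proof.** Given an instance of the halting problem, modify the Turing machine so that it outputs $-1$ at its last step, if there is one, and $0$ at every other step. Apply Theorem 1. If the machine never halts, then $\lambda(\Sigma)=0$. If it halts at step $j$, then $\lambda(\Sigma)=-cK^{-2j^2}<0$. This proves the first two assertions. For the third, use the output $+1$. ∎

**Remarks.** 1. Clearing denominators gives the same result for nonsingular integer matrices, with an integer threshold as part of the input.

2. There is no computable function $g$, with positive rational values, such that every pair in Theorem 2 satisfies $\lambda(\Sigma)=0$ or $|\lambda(\Sigma)|\ge g(\Sigma)$. Such a function would bound the halting time $j$ in the proof.

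3. Take a pair from the first part of the proof, so that $\lambda(\Sigma)\le0$. Zero belongs to its Lyapunov spectrum exactly when $\lambda(\Sigma)=0$. Moreover, the largest exponent of the pair $\operatorname{diag}(A_b,1)$ is simple exactly when $\lambda(\Sigma)<0$. We obtain:

**Corollary 2.** *For pairs of invertible rational matrices of a suitable fixed size, it is undecidable whether zero is a Lyapunov exponent. The same holds for the question whether the largest Lyapunov exponent is simple.*

4. Tsitsiklis and Blondel [TB] ask whether their negative result persists for irreducible matrices. For the stability problem it does, if real algebraic entries are allowed. By quantifier elimination, one can compute a block triangular form of $\Sigma$ whose diagonal blocks are irreducible over $\mathbb R$ and have real algebraic entries. The largest exponent of an invertible block triangular pair is the maximum of those of its diagonal blocks [FK2]. Hence "$\rho_P<1$" is undecidable for irreducible pairs of invertible real algebraic matrices of size at most $n_0$.

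5. We have not estimated $n_0$, and the value given by the proof is very large. Our pairs permute a family of subspaces, and the construction depends on the subtraction in (3). The proof therefore does not settle the stability problem for small matrices, for strongly irreducible pairs, or for nonnegative matrices.

## References

[AEV] A. Avila, A. Eskin, and M. Viana, Continuity of the Lyapunov exponents of random matrix products, arXiv:2305.06009, 2023.

[B] F.-J. Brandenburg, Multiple equality sets and Post machines, *J. Comput. System Sci.*, 21 (1980), 292–316.

[BT] V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems Control Lett.*, 41 (2000), 135–140.

[DRS] B. Durand, A. Romashchenko, and A. Shen, Fixed-point tile sets and their applications, *J. Comput. System Sci.*, 78 (2012), 731–764.

[FK1] H. Furstenberg and H. Kesten, Products of random matrices, *Ann. Math. Statist.*, 31 (1960), 457–469.

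[FK2] H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.*, 46 (1983), 12–32.

[G] P. Gács, Reliable computation with cellular automata, *J. Comput. System Sci.*, 32 (1986), 15–78.

[JM] N. Jurga and I. Morris, Effective estimates on the top Lyapunov exponents for random matrix products, arXiv:1901.10944, 2019.

[K1] S. Kiefer, On computing the total variation distance of hidden Markov models, *Proceedings of ICALP*, 2018; arXiv:1804.06170.

[K2] J. F. C. Kingman, Subadditive ergodic theory, *Ann. Probab.*, 1 (1973), 883–909.

[P1] M. S. Paterson, Unsolvability in 3 × 3 matrices, *Stud. Appl. Math.*, 49 (1970), 105–107.

[P2] M. Pollicott, Maximal Lyapunov exponents for random matrix products, *Invent. Math.*, 181 (2010), 209–226.

[PJ] V. Yu. Protasov and R. M. Jungers, Convex optimization methods for computing the Lyapunov exponent of matrices, arXiv:1201.3218, 2012.

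[R] D. Ruelle, Analyticity properties of the characteristic exponents of random matrix products, *Adv. Math.*, 32 (1979), 68–80.

[TB] J. N. Tsitsiklis and V. D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, *Math. Control Signals Systems*, 10 (1997), 31–40.
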